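# Efficiency of Elitist Methods that Store One Hypothesis: Linear Expected Time on OneMax

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a hidden $n$-bit word can be learned by a method that stores a single hypothesis, compares it with one candidate at a time, and must keep the better of the two. The optimal expected number of comparisons is the (1+1) elitist Las Vegas black-box complexity of OneMax. It was known to lie between $\Omega(n)$ and $O(n\log n)$.

We prove that it is $\Theta(n)$. It equals $(2+o(1))n$ when only strict improvements are kept. When ties may also be kept, it lies between $1.884\,n$ and $1.896\,n$ for large $n$.

The lower bounds come from the fact that a failed attempt leaves no trace. The upper bounds come from a method that uses acceptance as a yes-or-no signal about the hidden word, and that recovers from its errors without restarting.

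## 1 Introduction

Many learning and policy search procedures are hill climbers. They hold one hypothesis, perturb it, and keep the perturbation if it performs better. Black-box complexity [4, 8] asks how efficient such a class of methods can be, whatever perturbations are used.

The reference problem is OneMax, where the score of a word is its number of agreements with a hidden word. Without restrictions, $\Theta(n/\log n)$ evaluations are necessary and sufficient [8, 9]. This rate is still attained when the memory is limited to one word [2], or when scores are replaced by rankings [3]. Methods that mutate one word at a time and respect the symmetries of the cube need $\Omega(n\log n)$ evaluations [11].

Doerr and Lengler [5, 6] introduced the (1+1) elitist class, which combines a memory of one word, comparison feedback and greedy selection. For any constant failure probability, they solve OneMax in this class with $O(n)$ evaluations. Such a guarantee usually gives a bound in expectation by restarting. An elitist method cannot restart, since it has no clock and may not return to a worse word. For the expected time, their work leaves the bounds $\Omega(n)$ and $O(n\log n)$. We know of no later improvement.

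We close this gap with arguments that loosely resemble a pair of ideas that Pinon, Jungers and Delvenne [12] used in reinforcement learning. Their lower bound shows that an interface under which all failures look alike reduces the learner to blind play in a bandit problem. Their efficient method gathers information about the goal instead of following the reward.

First, we take a bandit view between two consecutive changes of the hypothesis. If a proposal succeeds with probability $a$, the learner waits $1/a$ steps on average and gains at most $\ln(1/a)$ nats. This raises the information-theoretic lower bound from about $n$ to $(e\ln 2)n$, and to $2n$ under strict selection, up to lower-order terms.

Second, we construct a method whose expected time is $2n+o(n)$ under any treatment of ties, and a faster variant that accepts ties.

Some ingredients of this method are known. Writing a memory into the current word is due to Doerr and Winzen [2]. Score-neutral counters, and paying for a test with positions whose status is known, are used by Doerr and Lengler [5]. Storing data in the syndrome of a word is classical in coding for write-once memories [1] and in steganography [7]. We add tests that can certify right positions as well as wrong ones, an error-free way to erase the memory, and a substitute for restarts.

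Sections 2 and 3 define the problem and the class. Section 4 states the Theorem, Section 5 compares the constants, and Section 6 discusses the scope of the result. The proofs are in the appendices.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\varphi=(1+\sqrt5)/2$. For $x\in\{0,1\}^n$ and $F\subseteq[n]$, the word $x\oplus F$ is $x$ with the positions of $F$ flipped. All implicit constants are absolute, and $n$ is assumed large enough.

A problem is given by a hidden word $z\in\{0,1\}^n$. The score of $x$ is
$$f_z(x)=|\{i: x_i=z_i\}|.$$
The *status* of position $i$ in the current word $x$ is *right* if $x_i=z_i$, and *wrong* otherwise. The *gain* of a set $F$ is
$$\gamma(F)=f_z(x\oplus F)-f_z(x)=\#\{\text{wrong positions in }F\}-\#\{\text{right positions in }F\}.$$
In particular, $\gamma(F)\equiv|F|\pmod 2$.

The only external result in our proofs is Hoeffding's inequality [10]. If $X$ is binomial with $m$ trials, then each of the events $X\ge\mathbb EX+t$ and $X\le \mathbb EX-t$ has probability at most $\exp(-2t^2/m)$.

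## 3 A formalization of the elitist class

Algorithm 1 is the interface between a method and a problem.

> **Algorithm 1.** The (1+1) elitist interface for the hidden word $z$.
>
> 1. Draw $x\sim\nu$.
> 2. Repeat:
>    - Draw a proposal $y\sim Q(x,\cdot)$.
>    - If $f_z(y)>f_z(x)$, set $x\leftarrow y$.
>    - If $f_z(y)=f_z(x)$, set $x\leftarrow y$ with probability $\beta(x,y)$.

**Assumption 1.** A method consists only of the initial distribution $\nu$, the proposal kernel $Q$ and the tie rule $\beta$. They may depend on $n$. They do not depend on $z$, on the scores, or on the time.

We call a change of the current word a *move*. Let $T_z$ be the number of proposals made until $x=z$. The number of evaluations is $T_z+1$.

**Definition 2.** The *Las Vegas complexity* $\mathcal E_n$ is the infimum of $\max_z\mathbb E\,T_z$ over all methods satisfying Assumption 1. The *strict* complexity $\mathcal E_n^{>}$ is the same infimum over methods with $\beta\equiv0$.

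### 3.1 Translation of a classical method

Randomized local search takes $\nu$ uniform and flips one uniformly chosen position. With $d$ wrong positions, it waits $n/d$ steps on average for the next move. Its expected time is therefore $\Theta(n\log n)$. The logarithm appears because it keeps testing positions that it has already found to be right.

The class also describes hill climbing over open-loop policies. There, a word is a sequence of $n$ binary actions, its return is the number of correct actions, and each evaluation is one episode.

## 4 Main theorem

We first present the central routine of our method. It has a parameter $\tau\in\{0,1\}$, which is the score gained at each of its moves. The choice $\tau=1$ works with every tie rule, and the choice $\tau=0$ requires $\beta\equiv1$.

Suppose for now that the method has a small rewritable *record*, and that it can make *offers*. For $g\equiv|F|\pmod2$, the offer $(F,g)$ is a proposal that flips $F$, updates the record, and is accepted exactly when $\gamma(F)\ge g$. A rejected offer changes nothing, not even the record. Appendix A builds both the record and the offers inside the current word.

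Let $L=\lceil n^{1/100}\rceil$. Algorithm 2 corrects a block $B$ of about $L^8$ positions, of which $|B|/2\pm L^5$ are wrong.

> **Algorithm 2.** Correction of a block $B$. Assignments that follow an acceptance are written to the record by the accepted offer itself.
>
> *Counting.*
> 1. Set $\theta\leftarrow\lceil|B|/2\rceil+L^5$.
> 2. Until an offer on $B$ is accepted, offer $(B,2\theta-|B|)$ or $(\emptyset,0)$, each with probability $1/2$. Decrease $\theta$ by one after every $L$ empty offers.
> 3. Set $U\leftarrow B$ and $w\leftarrow|B|-\theta$.
>
> *Search.* While $U\neq\emptyset$, perform a round:
>
> 4. Choose a status and a size $m$ by the rule below.
> 5. Until an offer is accepted, draw a uniform $m$-subset $S$ of $U$, and
>    - if the chosen status is wrong, offer $(S,m)$;
>    - if it is right, offer $(U\setminus S,\ 2w-|U|+m)$.
> 6. Set $w\leftarrow w-m$ in the first case and $w\leftarrow|U|-m-w$ in the second. Then set $U\leftarrow U\setminus S$.

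The variable $w$ counts the wrong positions in $U$. A round either preserves the statuses of all remaining positions or reverses all of them. Hence $U$ consists of two fixed classes, whose sizes $N_0,N_1$ and current statuses can be kept in the record. The rule of line 4 selects a class, and with it a status.

- For $\tau=1$, select a largest class. Take $m=3$ in the first $L^7$ rounds, then $m=2$ as long as $|U|\ge3$, and then $m=1$.
- For $\tau=0$, select class $0$ with $m=1$ if $N_0\ge|U|/\varphi^2$. Otherwise select class $1$ with $m=\min\{2,N_1\}$.

**Theorem 3.** *Let $\kappa=1+\varphi^2/4+(\ln\varphi)/2=1.8951\ldots$*

1. *For every tie rule, there is a method satisfying Assumption 1 with $\mathbb E\,T_z\le 2n+O(n^{0.99})$ for all $z$. For $\beta\equiv1$, there is one with $\mathbb E\,T_z\le\kappa n+O(n^{0.99})$ for all $z$.*
2. *Every method satisfying Assumption 1 has $\max_z\mathbb E\,T_z\ge(e\ln2)\,n-O(\log n)$. If $\beta\equiv0$, then $\max_z\mathbb E\,T_z\ge2n-O(\sqrt{n\log n})$.*

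*In particular, $\mathcal E_n=\Theta(n)$ and $\mathcal E_n^>=(2+o(1))n$.*

Appendix A contains the proof. Its main steps are the following.

A pair of positions with exactly one wrong member can be flipped without changing the score, so it stores one bit of the record. A row of positions of known status, the *bank*, can shift the gain of a proposal by a chosen amount. This produces offers. With $\tau=1$, a typical round settles two positions and succeeds with probability about $1/4$, which gives the constant $2$.

The pairs and the bank must be built at the start and erased at the end. During these two phases, the state of the program is stored in a short linear hash of the word. The resulting method fails with superpolynomially small probability.

A rare failure can still make the expected time infinite. The obvious remedy is to add random flips at a small rate $\varepsilon$. But these flips can corrupt the program with probability of order $\varepsilon n$, and recovery then takes a time proportional to $1/\varepsilon$, so lowering $\varepsilon$ gains nothing. We therefore keep the program inside a linear code that every single flip leaves. Outside the code, the method runs a local search that almost never re-enters it. The recovery is then cheap enough for its contribution to the expectation to vanish.

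For the lower bound, the proposals made between two moves are independent draws from one distribution. If $a_0,a_1,\dots$ are the successive probabilities of moving, a counting argument shows that typically $\prod_i a_i\le n^22^{-n}$. Under this constraint, the time $\sum_i1/a_i$ is smallest when $a_i=1/e$. Strict selection allows only about $n/2$ moves, and the best choice becomes $a_i=1/4$.

## 5 Numerical values

The table gives the leading terms of the bounds on the expected time.

| Class | Lower bound | Upper bound |
|---|---|---|
| (1+1) elitist, earlier bounds [5] | $\Omega(n)$ | $O(n\log n)$ |
| (1+1) elitist, Theorem 3 | $1.8841\,n$ | $1.8952\,n$ |
| Strict selection, Theorem 3 | $2n$ | $2n$ |

Since $\kappa<2$, accepting ties provably lowers the complexity. We report no experiments. Our parameters are chosen to simplify the proof, and the construction is efficient only for extremely large $n$.

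## 6 Conclusion and discussion

A memory of one word, comparison feedback and greedy selection do not together force the $n\log n$ expected time of classical hill climbers on OneMax. The complexity is linear. Its leading constant is determined under strict selection. With ties, our two bounds differ by less than $0.6\%$, and we have not determined the exact constant.

Several kinds of methods fall outside Assumption 1 and beat our lower bounds.

- A method with a clock can flip position $t$ at step $t$, and finishes within $n$ proposals.
- A method that sees scores and may keep a worse word needs only $O(n/\log n)$ evaluations, even with a memory of one word [2].
- A method that sees the ranking of all its past queries also needs only $O(n/\log n)$ evaluations [3].

Each of these can learn something from an unsuccessful attempt. Within Assumption 1, a method that wants to learn a fact must arrange for that fact to cause an acceptance.

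## Appendix A. Main Theorem proof

### A.1 The upper bounds

We construct a base method that fails with very small probability, and then apply Lemma 6 of Appendix B. Fix $\tau\in\{0,1\}$, with $\beta\equiv1$ if $\tau=0$. Put $c_1=2$, $c_0=\kappa$ and $k=L^8$.

**Labels.** Let $R$ be the set of the following program states:

- the tuples $(t,j,i,c,e)$ with $t\in[24k(2L+1)]$, $j\in[24k]$, $0\le i,c\le L$ and $e\in\{0,1\}$;
- two symbols $\mathsf{load}$ and $\mathsf{main}$;
- the symbols $\mathsf{end}_d$ for $2\le d\le4k$.

Let $s=\lceil\log_2|R|\rceil$ and identify $R$ with a subset of $\mathbb F_2^s$. Then $2k\le2^s=O(L^{19})$.

Each position $p$ receives a fixed *label* $h_p\in\mathbb F_2^s\times(\mathbb F_2^2\setminus\{0\})$. Every vector of $\mathbb F_2^{s+2}$ is a sum of two labels, possibly equal. The *syndrome* of a word is
$$\sigma(x)=\sum_px_ph_p .$$
Its first $s$ coordinates are the *register*, and its last two are the *guard*. Flipping $F$ adds $\sum_{p\in F}h_p$ to the syndrome. Let $C$ be the set of words with guard zero.

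**Layout.** We reserve the following disjoint intervals of positions.

- The *workspace* $W=[24k]$ consists of $4k$ pairs and a bank of $16k$ positions. The first $3k$ pairs are *record pairs*. The next $s+2$ are *tuning pairs*, labelled so that their label sums form a basis of $\mathbb F_2^{s+2}$.
- There are $24k(2L+1)$ *fuel cells*. Each contains exactly $L$ positions of every label.
- There are areas $Z_3,\dots,Z_{4k}$. Each consists of $2^{s+2}$ disjoint sets of two positions, called *plugs*, one for each possible label sum.

These intervals occupy $O(L^{29})=o(n)$ positions. All labels not yet specified are arbitrary.

We also partition $[n]\setminus W$, including the fuel cells and the areas $Z_d$, into intervals of length at least $k$ and less than $2k$. These are the *blocks*.

The base method decides what to propose from the register. When the register is $\mathsf{main}$, it also reads the record, which is the list of values of $x$ at the first positions of the record pairs. Its kernel thus depends on $x$ alone. On any word for which no executable instruction is specified below, it proposes $x$ itself.

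**Start.** The distribution $\nu$ is uniform on the words with guard zero and register $(1,1,0,0,0)$. The initial word is *good* if:

- in each fuel cell and for each label, the fraction of wrong positions lies in $[0.49,0.51]$;
- in each block $B$, the number of wrong positions is within $L^5/2$ of $|B|/2$.

The labels span $\mathbb F_2^{s+2}$, so $\nu$ is at most $2^{s+2}$ times the uniform distribution. By Hoeffding's inequality and a union bound, for every $z$ the initial word is good except with probability $n^{O(1)}\exp(-\Omega(L))$.

**Preparation.** The procedure of Lemma 4 gives each position of $W$ a prescribed status and ends with register $\mathsf{load}$. We prescribe one wrong and one right position in each pair. In the bank, we prescribe that exactly the first $8k+1$ positions are wrong.

Outside $W$, this procedure changes at most three positions per fuel cell and nothing else. A fuel cell is longer than a block, so a block meets at most two cells. Afterwards, each block $B$ therefore has $|B|/2\pm L^5$ wrong positions.

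**Offers.** The bank has *level* $b$ if exactly its first $b$ positions are wrong. Suppose that $b$ is known and that each pair has exactly one wrong position. For $F\subseteq[n]\setminus W$ and $0\le b'\le16k$, one proposal can do all of the following:

1. flip $F$;
2. bring the bank to level $b'$, by flipping the bank positions between the two levels;
3. write any new record, by flipping both positions of suitable record pairs;
4. produce any register and guard zero, by flipping both positions of suitable tuning pairs.

Flipping both positions of a pair has gain zero and leaves exactly one of them wrong. The total gain is therefore
$$\gamma(F)+b-b'. \tag{1}$$

The offer $(F,g)$ is this proposal with $b'=b+g-\tau$ and register $\mathsf{main}$. Its total gain is $\gamma(F)-g+\tau$. Since $\gamma(F)-g$ is even, the offer is accepted exactly when $\gamma(F)\ge g$.

The record holds the bank level, the index of the current block, and the variables and counters of Algorithm 2. The set $U$ takes fewer than $2k$ bits and the rest takes $O(\log n)$ bits, so $3k$ bits suffice.

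**Main phase.** In state $\mathsf{load}$, the method writes the initial record, lowers the bank from $8k+1$ to $8k$, and sets the register to $\mathsf{main}$. This has gain $1$.

It then runs Algorithm 2 on each block in turn. By Lemma 5, unless the counting errs, the block ends entirely right and the bank ends above level $8k$. One more proposal lowers the bank to $8k$ and initializes the record for the next block. By (1), its gain is positive.

After the last block, this proposal instead lowers the bank to $0$ and sets the register to $\mathsf{end}_{4k}$. Exactly $4k$ positions are now wrong, one in each pair.

**Erasure.** Let $Y_d$ be the union of the $4k$ pairs and of the areas $Z_{d'}$ with $d'>d$. Then $|Y_d|=O(L^{27})$. In state $\mathsf{end}_d$ we maintain the following invariant: exactly $d$ positions are wrong, and all of them lie in $Y_d$.

For $d\ge3$, the method draws a uniform $3$-subset $S$ of $Y_d$. It flips $S$ together with the plug of $Z_d$ that brings the syndrome to $(\mathsf{end}_{d-1},0)$. Both positions of this plug are right, so the gain is $\gamma(S)-2$. This equals $1$ if $S$ is entirely wrong, and is at most $-1$ otherwise. A move thus removes three wrong positions and creates two in $Z_d$, which preserves the invariant. It takes at most $|Y_d|^3$ proposals in expectation.

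In state $\mathsf{end}_2$, the two wrong positions are those created by the last move, so they form a plug of $Z_3$. The method flips a uniformly chosen plug of $Z_3$. The plugs are disjoint, so this proposal either is $z$ or has gain $-2$.

The erasure never errs, and it takes $O(kL^{81})=O(L^{89})$ proposals in expectation.

**Total time.** We call a *fault* an initial word that is not good, a false verdict in Lemma 4, or a counting error in Lemma 5. Let $\Theta$ be the first time at which a fault occurs or $x=z$. Before time $\Theta$, the current word lies in $C$. A union bound gives
$$\Pr(x_\Theta\ne z)\le n^{O(1)}\exp(-\Omega(L))\le n^{-13}.$$
There are at most $n/k$ blocks. Lemmas 4 and 5 therefore give
$$\mathbb E\,\Theta\le O(L^9)+\sum_B\big(c_\tau|B|+O(L^7)\big)+O(L^{89})\le c_\tau n+O(n^{0.99}).$$
Lemma 6 turns the base method into one with $\mathbb E\,T_z\le c_\tau n+O(n^{0.99})$ for every $z$. This proves the first point.

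### A.2 The lower bounds

Fix a method. We may assume that $\mathbb E\,T_z<\infty$ for all $z$. For $y\ne x$, let $P_z(x,y)$ be the probability of moving from $x$ to $y$ in one step. Then $P_z(x,y)\le Q(x,y)$. Put
$$a_z(x)=\sum_{y\ne x}P_z(x,y).$$

Draw the hidden word $Z$ uniformly. Let $X_0$ be the initial word, and let $X_1,\dots,X_M=Z$ be the words after the successive moves. Write $a_i=a_Z(X_i)$ and $A=\prod_{i<M}a_i$.

Given $Z$ and this sequence, the time spent at $X_i$ is geometric with mean $1/a_i$. Hence
$$\max_z\mathbb E\,T_z\ge\mathbb E\,V,\qquad\text{where } V=\sum_{i<M}\frac1{a_i}.$$

Given $Z=z$, a possible sequence $x_0,\dots,x_m=z$ has probability
$$\nu(x_0)\prod_{i<m}\frac{P_z(x_i,x_{i+1})}{a_z(x_i)}.$$
Multiplying by $A$ cancels the denominators. Each sequence can occur for only one hidden word, namely its last element. Thus, for every $m$,
$$\mathbb E\big[A\,\mathbf 1\{M=m\}\big]\le2^{-n}\sum_{x_0,\dots,x_m}\nu(x_0)\prod_{i<m}Q(x_i,x_{i+1})=2^{-n}.$$
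By Markov's inequality,
$$\Pr\big(M\le2n\text{ and }A\ge n^22^{-n}\big)\le\frac{2n+1}{n^2}\le\frac3n. \tag{2}$$

For all $v,c>0$, the inequality $\ln(v/c)\le v/c-1$ gives $v\ge c\ln v+c(1-\ln c)$. Summing over $v=1/a_i$,
$$V\ge c\ln(1/A)+c(1-\ln c)M. \tag{3}$$

Outside the event in (2), either $V\ge M>2n$, or $\ln(1/A)\ge n\ln2-2\ln n$. We use (3) with $c=e$ in the second case. Since $e\ln2<2$, both cases give $V\ge e(n\ln2-2\ln n)$. Therefore
$$\mathbb E\,V\ge(1-3/n)\,e\,(n\ln2-2\ln n)=(e\ln2)n-O(\log n).$$

Now let $\beta\equiv0$. Every move raises the score, so $M$ is at most the number of wrong positions of $X_0$. This number is binomial with parameters $n$ and $1/2$. Hence $M\le n/2+\sqrt{n\ln n}$, except with probability $n^{-2}$. By (2), and by (3) with $c=4$, with probability at least $1-4/n$ we have
$$V\ge4(n\ln2-2\ln n)-4(2\ln2-1)\Big(\frac n2+\sqrt{n\ln n}\Big)=2n-O(\sqrt{n\log n}).$$
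Taking expectations proves the second point. $\qquad\blacksquare$

### A.3 The preparation and the blocks

**Lemma 4.** *Prescribe a status for each position of $W$. There is a procedure with the following properties when started from a good initial word.*

1. *It stays in $C$, and reaches register $\mathsf{load}$ after $O(L^9)$ proposals in expectation.*
2. *Outside $W$, it changes at most three positions per fuel cell and nothing else.*
3. *It makes one verdict per position of $W$. If all verdicts are true, the prescribed statuses are attained. The probability of a false verdict is at most $24k\exp(-\Omega(L))$.*

*Proof.* In the register $(t,j,i,c,e)$, the index $t$ is the number of the next move and $j$ is the position being treated. The counters $i$ and $c$ give the numbers of completed and of successful trials for $j$. The bit $e$ indicates that position $j$ must be restored.

We use two kinds of proposals. Let $r$ be the current register and $r'$ the register desired after the move.

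- An *active* proposal flips $j$ and two positions of fuel cell $t$. Write $h_j=(v,\alpha)$, and let $\alpha',\alpha''$ be the two other nonzero vectors of $\mathbb F_2^2$. The two fuel positions have labels $(0,\alpha')$ and $(v+r+r',\alpha'')$.
- An *idle* proposal flips three positions of fuel cell $t$, with labels $(0,\alpha)$, $(0,\alpha')$ and $(r+r',\alpha'')$.

Each fuel position is drawn independently and uniformly among the positions of the cell with the required label. Since $\alpha+\alpha'+\alpha''=0$, both proposals have syndrome $(r',0)$.

A *trial* makes an active or an idle proposal, each with probability $1/2$, until one is accepted. It is *successful* if the accepted proposal is active. A successful trial is followed by active proposals until one is accepted, which restores $x_j$.

After $L$ trials, the verdict is "wrong" if $c>L/2$, and "right" otherwise. One more move passes to the next position, or to $\mathsf{load}$ after the last position. This move is active if the verdict differs from the prescribed status, and idle otherwise.

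In all cases, $r'$ is determined by $r$ and the kind of proposal. There are at most $2L+1$ moves per position, and each uses a fresh fuel cell. This proves the second property.

Every proposal flips three positions, so it is accepted exactly when at least two of them are wrong. Each fuel position is wrong with probability in $[0.49,0.51]$. The acceptance probability is therefore:

- in $[0.48,0.52]$ for an idle proposal;
- at least $0.73$ for an active proposal when $j$ is wrong;
- in $[0.24,0.27]$ for an active proposal when $j$ is right.

Each move thus takes at most $5$ proposals in expectation, which proves the first property.

Whatever the past, a trial succeeds with probability at least $0.73/(0.73+0.52)>0.58$ if $j$ is wrong. It succeeds with probability at most $0.27/(0.27+0.48)=0.36$ if $j$ is right. By comparison with a binomial variable, each verdict is false with probability at most $\exp(-2\cdot0.08^2L)$. A union bound proves the third property. $\qquad\blacksquare$

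**Lemma 5.** *Start Algorithm 2 with bank level $8k$, on a block $B$ with $w_0$ wrong positions, where $|w_0-|B|/2|\le L^5$. Call it a counting error if $\theta$ is decreased below $w_0$.*

1. *A counting error has probability at most $2^{-L}$.*
2. *Without such an error, all offers are executable, $B$ ends entirely right, and the final bank level exceeds $8k$.*
3. *The expected number of proposals until the end or until an error is at most $c_\tau|B|+O(L^7)$.*

*Proof.* **Counting.** Initially $\theta\ge w_0$, and $\gamma(B)=2w_0-|B|$. The offer on $B$ is therefore rejected while $\theta>w_0$, and accepted when $\theta=w_0$. Empty offers are always accepted.

An error requires $L$ consecutive empty offers at $\theta=w_0$, which has probability $2^{-L}$. Otherwise $B$ is flipped, and $w=|B|-w_0$ is its true number of wrong positions. Up to its end or an error, the counting makes at most $(2L^5+2)L=O(L^6)$ moves. Each takes at most two proposals in expectation.

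**Search.** We show by induction that $B\setminus U$ is entirely right and that $U$ has exactly $w$ wrong positions. Write $u=|U|$.

If the chosen status is wrong, then $\gamma(S)\le m$, with equality exactly when $S$ is entirely wrong. After acceptance, $S$ is right and $U\setminus S$ has $w-m$ wrong positions.

If the chosen status is right, then
$$\gamma(U\setminus S)=(2w-u)-\gamma(S)\le2w-u+m,$$
with equality exactly when $S$ is entirely right. After acceptance, $S$ is unchanged and $U\setminus S$ has $u-m-w$ wrong positions.

This proves the invariant. It also shows that a round on a class of size $N$ takes
$$\binom um\Big/\binom Nm \tag{4}$$
proposals in expectation. Both rules ensure that $1\le m\le N$.

**The bank.** Every accepted offer has $\gamma(F)=g$, and so has total gain exactly $\tau$. After $\ell$ moves, the bank level $b$ therefore satisfies
$$b+\#\{\text{wrong positions in }B\}=8k+w_0-\tau\ell. \tag{5}$$
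We have $\ell\le|B|+O(L^6)\le3k$, so $3k\le b\le10k$. Every offer has $|g|\le2k$. Its new level $b+g-\tau$ thus lies in $[0,16k]$, and the offer is executable.

At the end, (5) gives $b-8k=w_0-\tau\ell$. This is positive for $\tau=0$. For $\tau=1$,
$$\ell\le O(L^6)+L^7+\frac{|B|-3L^7}{2}+2=\frac{|B|}2-\frac{L^7}2+O(L^6)<\frac{|B|}2-L^5\le w_0,$$
so it is positive as well.

**Time for $\tau=1$.** Here $N\ge u/2$. By (4), each of the first $L^7$ rounds takes at most $8(u-1)/(u-4)\le9$ proposals in expectation. A round with $m=2$ takes at most
$$\frac{u(u-1)}{(u/2)(u/2-1)}=4+\frac4{u-2}.$$
There are at most $|B|/2$ such rounds, with distinct values $u\ge3$. The rounds with $m=1$ take $O(1)$ proposals in total. Including the counting, the sum is at most $2|B|+O(L^7)$.

**Time for $\tau=0$.** Both classes have size at most $H=|B|/2+L^5$. A round on class $0$ takes
$$\frac u{N_0}\le\min\Big\{\varphi^2,\ 1+\frac H{N_0}\Big\}$$
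proposals in expectation, and each value of $N_0$ occurs in at most one such round. The bound is nonincreasing in $N_0$, and its two terms agree at $N_0=H/\varphi$. These rounds therefore take at most
$$\int_0^H\min\Big\{\varphi^2,1+\frac Hv\Big\}\,dv=H\Big(\varphi+1-\frac1\varphi+\ln\varphi\Big)=H(2+\ln\varphi).$$

In a round on class $1$, we have $N_1>(1-\varphi^{-2})u=u/\varphi$. If $N_1\ge2$, then (4) is at most $\varphi^2\big(1+\frac1{N_1-1}\big)$. There are at most $H/2$ such rounds, with distinct values of $N_1$. At most one further round has $N_1=1$, and it takes at most $\varphi$ proposals in expectation.

Including the counting, the sum is at most
$$H\Big(2+\ln\varphi+\frac{\varphi^2}2\Big)+O(L^6)=\kappa|B|+O(L^6).\qquad\blacksquare$$

## Appendix B. Recovering from errors without restarts

The next Lemma uses nothing about the base method except that it stays in the code $C$.

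**Lemma 6.** *Let $\alpha_1,\dots,\alpha_n\in\mathbb F_2^2\setminus\{0\}$ and $C=\{x:\sum_px_p\alpha_p=0\}$. Consider a method $(\nu,Q,\beta)$. Suppose that for every $z$ it has a stopping time $\Theta$ such that*
$$x_t\in C\ \text{ for all }t<\Theta,\qquad\mathbb E\,\Theta\le3n,\qquad\Pr(x_\Theta\ne z)\le n^{-13}.$$
*Then there is a kernel $Q'$ such that the method $(\nu,Q',\beta)$ has $\mathbb E\,T_z\le\mathbb E\,\Theta+O(1/n)$ for every $z$.*

> **Algorithm 3.** The kernel $Q'(x,\cdot)$, with $\varepsilon=n^{-10}$ and $\eta=n^{-7}$.
>
> - If $x\in C$: with probability $\varepsilon$, flip one uniform position. Otherwise draw from $Q(x,\cdot)$.
> - If $x\notin C$: with probability $\eta$, flip one uniform position. Otherwise draw $p,q\in[n]$ independently and uniformly. Propose $x\oplus\{p,q\}$ if it lies outside $C$, and $x$ if it does not.

*Proof.* We call the proposals made with probability $\varepsilon$ or $\eta$ *rare flips*. We bound the remaining time from an arbitrary word, then from a word outside $C$, and then the time of the whole run.

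**1. From an arbitrary word.** At any $x\neq z$, a rare flip raises the score with probability at least $\varepsilon/n$ per step. The score never decreases, and it rises at most $n$ times. The expected remaining time is thus at most $n^2/\varepsilon=n^{12}$.

**2. From a word outside $C$.** Let $x\notin C$ have at least two wrong positions, and put $\alpha=\sum_px_p\alpha_p\ne0$.

If some wrong position $p$ has $\alpha_p\neq\alpha$, then $x\oplus\{p\}$ is better and lies outside $C$. Otherwise, two distinct wrong positions $p,q$ have $\alpha_p=\alpha_q=\alpha$. Then $x\oplus\{p,q\}$ is better and lies outside $C$. In both cases, the score rises with probability at least $1/(2n^2)$ per step.

The expected number of steps spent at such words is therefore at most $2n^3$. The probability that a rare flip is proposed during one of these steps is at most $2n^3\eta$.

Now let $x\notin C$ have exactly one wrong position. A rare flip is accepted only if it produces $z$, and all other proposals stay outside $C$. Each step reaches $z$ with probability at least $\eta/n$. Hence $z$ is reached after at most $n/\eta$ steps in expectation, with no visit to $C\setminus\{z\}$.

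From outside $C$, the run thus enters $C\setminus\{z\}$ with probability at most $2n^3\eta$, and we then apply step 1. The expected remaining time is at most
$$2n^3+\frac n\eta+2n^3\eta\cdot n^{12}\le4n^8 .$$

**3. The whole run.** Until a rare flip is accepted, the steps that draw from $Q$ can be coupled with a run of the base method. Follow this coupling until the base run reaches its time $\Theta$ or a rare flip is accepted, whichever comes first.

This takes at most $\mathbb E\,\Theta/(1-\varepsilon)$ steps in expectation. The probability that a rare flip is proposed during this time is at most $\varepsilon\,\mathbb E\,\Theta/(1-\varepsilon)\le4n^{-9}$.

Since every $\alpha_p$ is nonzero, an accepted rare flip leads outside $C$, where step 2 applies. If the coupling instead ends at time $\Theta$ on a word other than $z$, we apply step 1. This has probability at most $n^{-13}$. Altogether,
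$$\mathbb E\,T_z\le\frac{\mathbb E\,\Theta}{1-\varepsilon}+4n^{-9}\cdot4n^8+n^{-13}\cdot n^{12}=\mathbb E\,\Theta+O(1/n).\qquad\blacksquare$$
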